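\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\mV}{\mathbb{V}}

\title{\bf Distributed Nesterov Flows on Large Networks:\\
Size-free Rates and Critical Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence bounds for the distributed Nesterov flow grow with the
condition number of the graph, and they give no information until a signal has
had time to cross the network. We ask what the flow achieves before then, when
the local functions are independent samples from one distribution. The answer is
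governed by the spectral dimension $\nu$ of the network and does not involve its
size. If the mean objective is strongly convex, one choice of coefficients gives
an error of order $t^{-\nu}$ for $\nu<4$, $t^{-4}\ln t$ for $\nu=4$, and
$t^{-4}$ for $\nu>4$. On lattices of dimension one, two and three, no algorithm
has a better rate, even with unlimited messages and local computation. For
general convex objectives the best exponent is
$\min\{\nu/2,\,2\nu/(\nu+2),\,4/3\}$. We prove matching lower bounds for every
nonnegative choice of the friction and gradient coefficients, monotone or not.
The same results hold for the discrete-time algorithm, which uses one gradient
and one broadcast vector per round. Without momentum, at most half of each
exponent can be reached.
\end{abstract}

\section{Introduction}

In a sensor field or a robot swarm, each agent holds little data and talks only
to nearby agents. Such a network may be so large that a useful answer is needed
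long before a message could travel from one side to the other. Distributed
gradient descent (DGD) \cite{NO} and its Nesterov-accelerated variants
\cite{JXM} are attractive in this setting, because each agent broadcasts a single
vector per round.

Ren, Wang and Shi \cite{RWS} recently derived a continuous-time model of the
accelerated variants, the distributed Nesterov flow, and used it to design new
algorithms. They describe the network by the condition number $\kappa$ of its
Laplacian, as is customary.
\begin{itemize}
\item[(i)] For strongly convex problems, they report
$\mathcal O(\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ rounds to reach
accuracy $\epsilon$ with constant coefficients. Methods with dual variables need
$\mathcal O(\sqrt\kappa\ln\epsilon^{-1})$ rounds when the conditioning of the
local functions is fixed, and this is optimal in the worst case \cite{SBB,KSR}.
\item[(ii)] For convex problems, they report the rate
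$\mathcal O(\sqrt\kappa/k)$, obtained with a gradient coefficient $t^{-p}$ and
the choice $p=1$.
\end{itemize}
On a lattice, $\sqrt\kappa$ is of the order of the diameter, so all these bounds
become void as the network grows. This cannot be avoided if the data are placed
adversarially. When the data are independent samples, however, a neighborhood of
an agent is already representative of the whole network.

In this paper we determine the rates of the flow that hold uniformly in the
network size for such data. Our contributions are as follows; see also
Table~\ref{tab}.
\begin{itemize}
\item[(i)] For a strongly convex mean objective, the gradient coefficient $c/t^2$
gives the rate $t^{-\nu}$ in every spectral dimension $\nu<4$. The coefficients
depend on none of $n$, $\nu$ and $\kappa$, and the local functions need only be
convex. On lattices this is the rate of a central estimator that is given all
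the data within distance $t$.
\item[(ii)] For convex objectives there are three regimes, separated by the
dimensions two and four. The best power $p$ equals the value $1$ of \cite{RWS}
exactly when $\nu=2$.
\item[(iii)] No other choice of coefficients improves these rates. In
particular, the flow attains the information-theoretic limit for strongly convex
problems on a lattice if and only if $\nu<4$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Size-free rates after $k$ rounds on the $\nu$-dimensional torus.}
\label{tab}
\begin{tabular}{l|ccccc}
\hline
 & $\nu=1$ & $\nu=2$ & $\nu=3$ & $\nu=4$ & $\nu>4$\\
\hline
\multicolumn{6}{l}{\bf (a) Strongly convex optimization: error}\\
Nesterov flow and algorithm (sharp) & $k^{-1}$ & $k^{-2}$ & $k^{-3}$ & $k^{-4}\ln k$ & $k^{-4}$\\
DGD (lower bound) & $k^{-1/2}$ & $k^{-1}$ & $k^{-3/2}$ & $k^{-2}\ln k$ & $k^{-2}$\\
Any algorithm (lower bound) & $k^{-1}$ & $k^{-2}$ & $k^{-3}$ & $k^{-4}$ & $k^{-\nu}$\\
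\hline
\multicolumn{6}{l}{\bf (b) Convex optimization: exponent $\gamma$ of the error $k^{-\gamma}$}\\
Nesterov flow and algorithm (sharp) & $1/2$ & $1$ & $6/5$ & $4/3$ & $4/3$\\
\quad corresponding power $p$ & $3/2$ & $1$ & $4/5$ & $2/3$ & $2/3$\\
DGD (at most) & $1/4$ & $1/2$ & $3/5$ & $2/3$ & $2/3$\\
Any algorithm (at most) & $1/2$ & $1$ & $3/2$ & $2$ & $\nu/2$\\
\hline
\end{tabular}
\end{table}

The closest earlier work concerns averaging. Berthier, Bach and Gaillard
\cite{BBG} proposed the spectral dimension as a replacement for the spectral
gap, and showed that a second-order gossip iteration averages independent values
with error exponent $\nu$ instead of $\nu/2$. Berthier and Li \cite{BL}
identified its scaling limit as a wave equation with friction proportional to
$1/t$. We take this point of view from them. In averaging, the data enter once,
through the initial state, and there is no critical dimension. In optimization
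they enter at all times, through a nonlinear force. For decentralized stochastic
gradient descent without acceleration, descriptions of the network finer than the
spectral gap are given in \cite{VHJ,TKS}. DGD with fixed independent samples is
analyzed for least squares in \cite{RR}, with conditions that involve the
network size and the spectral gap. We know of no earlier size-free rate for the
distributed Nesterov flow or its discretization.

The dimensions two and four are familiar from the equilibrium theory of media
subject to random forces \cite{IM,DHP}, where the same spectral integrals arise.
Our Lyapunov function is of the type used in \cite{SBC,ACPR}, and the idea of
subtracting a resolvent corrector comes from stochastic homogenization
\cite{PV}.

\medskip
\noindent{\bf Notation.} The Euclidean norm is $|\cdot|$. Matrices of size
$n\times n$ act on $(\mathbb R^d)^n$ agent by agent. The ball of radius $s$
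around $i$ in the hop distance is $\mathbb B(i,s)$. We write
$\bar\nu=\min\{\nu,4\}$. The letter $C$ denotes constants that may change from
line to line. They may depend on the parameters $\nu,K,d,L,R,\zeta,\mu$ and
$r,c,p,t_0$ introduced below, but never on $n$, $T$, $t$, or any other feature
of the graph or the distribution.

\section{Problem Definition}

\subsection{Distributed Optimization on a Large Network}

The agents $\mV=\{1,\dots,n\}$ form a connected undirected graph with edge
weights $a_{ij}$ and Laplacian $\Lb$. We normalize the weights by
$\sum_j a_{ij}\le1/4$, so that $0\preceq\Lb\preceq\frac12\Ib$. The spectral
measure $\sigma_i$ at agent $i$ is defined by
$\int\varphi\,d\sigma_i=[\varphi(\Lb)]_{ii}$. Its average
$\sigma=\frac1n\sum_i\sigma_i$ is the empirical distribution of the eigenvalues.

\begin{assumption}\label{as:graph}
There are $\nu>0$, $K\ge1$ and $T\ge1$ such that, for every $i\in\mV$,
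\[
\sigma_i([0,\lambda])\le K\lambda^{\nu/2}\quad(\lambda\ge T^{-2}),
\qquad
\#\mathbb B(i,s)\le Ks^{K}\quad(s\ge1).
\]
\end{assumption}

The first condition says that the network has spectral dimension at least $\nu$
up to the time scale $T$. It follows from a heat kernel bound
$[e^{-s\Lb}]_{ii}=\mathcal O(s^{-\nu/2})$ for $s\le T^2$. The torus
$(\mathbb Z/m\mathbb Z)^\nu$ with weights $1/(8\nu)$ satisfies
Assumption~\ref{as:graph} with $T=m$ and with $K$ depending only on $\nu$. For
this graph $\sqrt\kappa$ is of order $m$.

\begin{assumption}\label{as:data}
The functions $f_i:\mathbb R^d\to\mathbb R$ are independent and identically
distributed. Each is convex with an $L$-Lipschitz gradient. The mean objective
$\bar f=\Ex f_i$ is finite and has a minimizer $x^*$ with $|x^*|\le R$ and
$\Ex|\nabla f_i(x^*)|^4\le\zeta^4$.
\end{assumption}

Each function is drawn once and then kept. Examples are least squares and
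logistic regression with a single bounded data point per agent. The objective
$\frac1n\sum_if_i$ of \cite{RWS} tends to $\bar f$ as the network grows, and we
measure the states $X_i(t)$ by
\[
\Er(t)=\frac1n\sum_{i\in\mV}\Ex\big[\bar f(X_i(t))-\bar f(x^*)\big].
\]
On a torus, all agents running the dynamics below have the same expected error.

\subsection{The Flow and the Discrete-time Algorithm}

Fix an integer starting time $t_0\ge1$. The distributed Nesterov flow of
\cite{RWS} is
\begin{equation}\label{eq:flow}
\ddot X_i+\alpha(t)\dot X_i+\sum_j\Lb_{ij}X_j+\beta(t)\nabla f_i(X_i)=0,
\qquad X_i(t_0)=\dot X_i(t_0)=0.
\end{equation}
Its discrete-time counterpart starts from $X(t_0)=X(t_0-1)=0$ and, for integers
$k>t_0$, sets
\begin{equation}\label{eq:alg}
\begin{aligned}
\hat X_i(k)&=X_i(k-1)+\hat\alpha_k\big(X_i(k-1)-X_i(k-2)\big),\\
X_i(k)&=\hat X_i(k)-\sum_j\Lb_{ij}\hat X_j(k)-\beta(k)\nabla f_i(\hat X_i(k)).
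\end{aligned}
\end{equation}
DGD is the case $\hat\alpha_k=0$. In statements about \eqref{eq:alg}, time is an
integer. Our upper bounds use the coefficients
\begin{equation}\label{eq:coef}
\alpha(t)=\frac rt,\qquad \hat\alpha_k=1-\frac rk,\qquad \beta(t)=\frac c{t^p},
\end{equation}
where $r\ge2$, $c>0$, $0<p\le2$, and $t_0$ is chosen with $t_0\ge2r$ and
$L\beta(t_0)\le1/2$.

\subsection{Problem of Interest}

How fast can $\Er(t)$ decrease along \eqref{eq:flow} and \eqref{eq:alg} if the
bound may not depend on the size of the network, and which coefficients attain
this rate? The answer is expressed by
\begin{equation}\label{eq:rates}
\omega_\nu(t)=
\begin{cases}
t^{-\nu},&\nu<4,\\
t^{-4}\ln t,&\nu=4,\\
t^{-4},&\nu>4,
\end{cases}
\qquad\quad
\gamma_\nu=\min\Big\{\frac\nu2,\ \frac{2\nu}{\nu+2},\ \frac43\Big\}.
\end{equation}

\section{Strong Convexity with Scale-invariant Coefficients}

A Lyapunov function for \eqref{eq:flow} controls each local function at the
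state of its own agent. This says little about $\bar f$, since the state depends
on the data and a single $f_i$ may be flat in most directions. A large network
may even contain large regions in which all the functions are flat. The following
lemma connects the two quantities with constants that do not depend on $n$. Let
\[
D_i(x)=f_i(x)-f_i(x^*)-\nabla f_i(x^*)^\top(x-x^*)\ge0 .
\]

\begin{lemma}\label{lem:compare}
Let Assumptions \ref{as:graph} and \ref{as:data} hold, and let $X=X(t)$ be
generated by \eqref{eq:flow} or \eqref{eq:alg} with the coefficients
\eqref{eq:coef}. Let $\Pb$ be a deterministic symmetric stochastic matrix, and
put $\varpi=\max_i\sum_j\Pb_{ij}^2$. Then
\[
\Er(t)\le\frac1n\sum_i\Ex\Big[16D_i(X_i)+8L\sum_j\Pb_{ij}|X_i-X_j|^2
+C\varpi\,(\ln t)\,|X_i-x^*|^2\Big]+Ct^{-4}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:compare}. We now take $p=2$. With this power,
the flow is unchanged when time is multiplied by a factor and $\Lb$ is divided by
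its square.

\begin{theorem}\label{thm:sc}
Let Assumptions \ref{as:graph} and \ref{as:data} hold, and let $\bar f$ be
$\mu$-strongly convex. In \eqref{eq:coef}, choose $r=16$, $p=2$ and
$c\ge c_0/\mu$, where $c_0$ is an absolute constant. Then both \eqref{eq:flow}
and \eqref{eq:alg} satisfy
\[
\Er(t)\le C\,\omega_\nu(t),\qquad t_0\le t\le T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sc}. It allows $c_0=10^6$; we have not tried to
optimize $c_0$ or $r$.

\begin{remark}\label{rem:four}
The following heuristic explains the number four. For local functions of
curvature $h$, a Laplacian mode $\lambda$ is displaced by $\beta/(\lambda+\beta h)$
times the corresponding component of $(\nabla f_i(x^*))_i$. To forget the initial
state at a polynomial rate, $\beta$ must be at least of order $t^{-2}$. The mean
square displacement is then of order $\int(1+t^2\lambda)^{-2}d\sigma$. For
$\nu<4$ this integral is dominated by the modes $\lambda\approx t^{-2}$, which
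vary over distances of order $t$. For $\nu>4$ it is dominated by the pull of each
agent's own and nearby data.
\end{remark}

\section{Convexity with Dimension-dependent Coefficients}

Without strong convexity, the initial state contributes an error of order
$1/(t^2\beta(t))$. The gradient coefficient must therefore decay more slowly, and
the dimension determines how slowly it may decay.

\begin{theorem}\label{thm:cvx}
Let Assumptions \ref{as:graph} and \ref{as:data} hold. In \eqref{eq:coef}, choose
$r\ge3$, any $c>0$, and $p=2-\gamma$ with $0<\gamma\le\gamma_\nu$. Then, for
$t_0\le t\le T$, both \eqref{eq:flow} and \eqref{eq:alg} satisfy
\[
\Er(t)\le
\begin{cases}
C\,t^{-\gamma},&\gamma<\gamma_\nu,\\
C\,t^{-\gamma_\nu}\ln^5t,&\gamma=\gamma_\nu.
\end{cases}
\]
For the flow \eqref{eq:flow}, the condition $r\ge\max\{2,3-p\}$ is sufficient.
\end{theorem}

The proof is in Appendix~\ref{app:cvx}.

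\begin{remark}
Theorem~\ref{thm:cvx} covers the flow with $r=2$ and $p=1$ selected in
\cite{RWS}. For $\nu>2$ its rate $\mathcal O(1/t)$ thus holds with no dependence
on $\kappa$, and for $\nu=2$ it holds up to logarithms. In dimension three, the
choice $p=4/5$ raises the exponent to $6/5$.
\end{remark}

\section{Limits for Arbitrary Coefficients}

We first record the standard limit imposed by the data that an agent can see. The
same observation is made for averaging in \cite{BBG}.

\begin{lemma}\label{lem:cone}
Suppose that every ball of radius $k$ contains at most $N$ agents. Consider any
algorithm with $k$ communication rounds, unlimited messages and unlimited local
computation. Among the distributions satisfying Assumption~\ref{as:data} with
$d=L=R=1$ and $\zeta^4=3$, there is one with $1$-strongly convex $\bar f$ and
$\Er\ge1/(16N)$, and there is one with $\Er\ge1/(16\sqrt N)$.
\end{lemma}

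On a torus we may take $N=(2k+1)^\nu$. Hence Theorem~\ref{thm:sc} is optimal
among all algorithms for $\nu\le3$, and so is the exponent of
Theorem~\ref{thm:cvx} for $\nu\le2$. We next show that the gap in higher
dimensions cannot be closed by a better choice of coefficients.

Call the coefficients \emph{admissible} if $\alpha,\beta\ge0$ are locally
integrable in \eqref{eq:flow}, or if $\hat\alpha_k\in[0,1]$ and $\beta(k)\ge0$ in
\eqref{eq:alg}. For $0<h\le1$, consider the scalar problem
\begin{equation}\label{eq:test}
f_i(x)=\frac h2(x-1)^2-\xi_ix,\qquad \xi_i\ \text{independent standard Gaussian}.
\end{equation}
Take a sequence of graphs whose eigenvalue distributions converge weakly to a
measure $\sigma_\infty$ with
\begin{equation}\label{eq:lowerdim}
\sigma_\infty([0,\lambda])\ge K^{-1}\lambda^{\nu/2},\qquad 0<\lambda\le1.
\end{equation}
Tori of dimension $\nu$ and growing side length are an example. For fixed $t$ and
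$h$, the errors converge along the sequence (see \eqref{eq:limit}), and we denote
the limit by $\Er_h(t)$.

\begin{theorem}\label{thm:lower}
Let \eqref{eq:lowerdim} hold. For every admissible choice of coefficients, both
\eqref{eq:flow} and \eqref{eq:alg} satisfy
\[
\text{\rm(i)}\quad\limsup_{t\to\infty}\ \sup_{1/2\le h\le1}
\frac{\Er_h(t)}{\omega_\nu(t)}>0,
\qquad\qquad
\text{\rm(ii)}\quad\limsup_{t\to\infty}\ \sup_{0<h\le1}
t^{\gamma_\nu}\,\Er_h(t)>0 .
\]
For DGD, the same holds with $\omega_\nu(\sqrt t)$ in {\rm(i)} and
$t^{\gamma_\nu/2}$ in {\rm(ii)}.
\end{theorem}

Lemma~\ref{lem:cone} and Theorem~\ref{thm:lower} are proved in
Appendices~\ref{app:cone} and~\ref{app:lower}. Thus Theorem~\ref{thm:sc} is sharp
in every dimension, including the logarithm at $\nu=4$, and $\gamma_\nu$ is the
exact exponent for convex problems.

\begin{remark}
If $h$ is known, \eqref{eq:test} is an averaging problem and the exponent $\nu$
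is attainable in every dimension \cite{BBG}. Part (i) shows that uncertainty
about the curvature by a factor of two already creates the critical dimension.
The theorem concerns guarantees valid at all large times. It does not exclude
coefficients that make the state more accurate at selected times only.
\end{remark}

\section{Benchmark against Existing Methods}

We compare the proved guarantees on a torus of dimension $\nu\le3$ with $n$
agents, for a fixed strongly convex problem. By Theorem~\ref{thm:sc} and
Lemma~\ref{lem:cone}, algorithm \eqref{eq:alg} reaches every accuracy
$\epsilon\in[C/n,1]$ in
\[
\mathcal O(\epsilon^{-1/\nu})
\]
rounds, and no algorithm guarantees a smaller order. The bound of \cite{RWS} is
$\mathcal O(n^{1/\nu}\epsilon^{-1/2}\ln\epsilon^{-1})$, and that of
\cite{SBB,KSR} is $\mathcal O(n^{1/\nu}\ln\epsilon^{-1})$. Those bounds concern
the finite sum and allow any placement of the data, so there is no contradiction
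with the worst-case optimality of the latter.

One could also cut the torus into cells of about $1/\epsilon$ agents and run the
method of \cite{KSR} in each. This gives
$\mathcal O(\epsilon^{-1/\nu}\ln\epsilon^{-1})$ rounds, and it requires dual
variables and a partition adapted to $\epsilon$. Algorithm \eqref{eq:alg} needs
neither and has no logarithm. In particular, it reaches the accuracy
$\mathcal O(1/n)$ of a central estimator within a constant multiple of the
diameter.

\section{Conclusion}

For independent data, the spectral dimension determines the size-free rates of
the distributed Nesterov flow and of its discretization. Below dimension four,
this uncorrected method is rate-optimal on lattices for strongly convex problems.
From dimension four on, no admissible choice of coefficients makes it so. For
convex problems the exponent changes form at dimensions two and four. We have not
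determined the logarithmic factors at $\gamma=\gamma_\nu$, or the best dependence
of the constants on $d$ and $L/\mu$.

\appendix

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

In Appendices \ref{app:compare}--\ref{app:cvx} we translate the variable so that
$x^*=0$. The common initial state then has norm at most $R$. Put
$g_i=\nabla f_i(0)$, so that
\[
\nabla f_i=g_i+\nabla D_i,\qquad 0\le D_i(x)\le\tfrac L2|x|^2 .
\]
Since $0$ minimizes $\bar f$, we have $\Ex g_i=0$ and
$\bar f(x)-\bar f(0)=\bar D(x):=\Ex D_i(x)$.

We use two standard facts, valid in any Hilbert space. If $\Psi\ge0$ has an
$L$-Lipschitz gradient, then $|\nabla\Psi|^2\le2L\Psi$. Therefore
\begin{equation}\label{eq:root}
\sqrt\Psi\ \text{ is }\sqrt{L/2}\text{-Lipschitz},\qquad
\Psi(x)\le2\Psi(x')+L|x-x'|^2 .
\end{equation}
If $\Psi$ is convex with a $1$-Lipschitz gradient and
$y^\circ=y-\nabla\Psi(y)$, then for every $w$,
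\begin{equation}\label{eq:descent}
\Psi(y^\circ)+\tfrac12|y^\circ-w|^2\le\Psi(w)+\tfrac12|y-w|^2 .
\end{equation}

\medskip\noindent\emph{Step 1: a crude bound for each agent.}
We show that there is a constant $N\ge1$ with
\begin{equation}\label{eq:moment}
\Ex|X_i(\tau)|^4\le\tau^N\qquad(i\in\mV,\ \tau\ge t_0).
\end{equation}
Fix $i$ and $\tau$. For the flow, let $w_j=e^{-{\rm dist}(i,j)/\tau}$ and
\[
J=\sum_jw_j\Big(\frac12|\dot X_j|^2+\beta D_j(X_j)
+\frac14\sum_la_{jl}|X_j-X_l|^2\Big).
\]
Neighbors satisfy $|w_l-w_j|\le2w_j/\tau$. Since $\alpha\ge0$ and
$\dot\beta\le0$,
\[
\dot J\le\frac12\sum_{j,l}(w_l-w_j)a_{jl}(X_j-X_l)^\top\dot X_j
-\beta\sum_jw_jg_j^\top\dot X_j
\le\frac C\tau J+C\tau\sum_jw_j|g_j|^2 .
\]
Gronwall's inequality on $[t_0,\tau]$ and $|\dot X_i|^2\le2J$ give
\begin{equation}\label{eq:crude}
|X_i(\tau)|^2\le C\tau^4\sum_jw_j(1+|g_j|^2).
\end{equation}

For the algorithm, let $w_j$ be the indicator of $\mathbb B(i,\tau)$. The value
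$X_i(\tau)$ does not change if we set $g_j$ and the initial state to zero outside
this ball, and we do so. Define
\[
\Psi_k(X)=\tfrac12X^\top\Lb X+\beta(k)\sum_jD_j(X_j),\qquad
J_k=\Psi_k(X(k))+\tfrac12|X(k)-X(k-1)|^2 .
\]
The iterate $X(k)$ is a gradient step for $\Psi_k$ from $\hat X(k)$, shifted by
$-\beta(k)g$. Apply \eqref{eq:descent} with $w=X(k-1)$, use
$\Psi_k\le\Psi_{k-1}$, and then apply \eqref{eq:root}. This yields
$\sqrt{J_k}\le\sqrt{J_{k-1}}+\beta(k)|g|$. As $J_{t_0}\le C\sum_jw_j$, summing
the increments of $X_i$ gives \eqref{eq:crude} again.

In both cases $\sum_jw_j\le\tau^C$ by Assumption~\ref{as:graph}. Now
\eqref{eq:moment} follows from $\Ex|g_j|^4\le\zeta^4$ and $\tau\ge4$.

\medskip\noindent\emph{Step 2: local averages of the data.}
Fix $i$ and let $\hat D(x)=\sum_j\Pb_{ij}D_j(x)$. For a fixed $x\ne0$, the
variables $D_j(x)$ are independent, lie in $[0,M]$ with $M=L|x|^2/2$, and have
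mean $\bar D(x)$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives
\[
\Ex e^{-\theta\hat D(x)}\le
\exp\big(-\theta\bar D(x)+\tfrac12\theta^2\varpi M\bar D(x)\big),\qquad\theta>0 .
\]
Take $\theta=1/(\varpi M)$. By Markov's inequality, with probability at least
$1-e^{-v}$,
\begin{equation}\label{eq:point}
\bar D(x)\le2\hat D(x)+L\varpi v|x|^2 .
\end{equation}
The lattice $t^{-2}d^{-1/2}\mathbb Z^d$ has at most $t^C$ points of norm at most
$t^{N+2}$. With $v=C\ln t$, inequality \eqref{eq:point} holds at all of them
except with probability $t^{-N-8}$. By \eqref{eq:moment}, also
$|X_i|\le t^{N+2}$ except with probability $t^{-N-8}$. By the Cauchy--Schwarz
inequality and \eqref{eq:moment}, the two exceptional events contribute at most
$Lt^{-4}$ to $\Ex\bar D(X_i)$.

Outside these events, round the coordinates of $X_i$ toward zero to a lattice
point $x'$. Then $|x'|\le|X_i|$ and $|x'-X_i|\le t^{-2}$. Using \eqref{eq:root}
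for $\bar D$, then \eqref{eq:point} at $x'$, and then \eqref{eq:root} for
$\hat D$, we obtain
\[
\bar D(X_i)\le8\hat D(X_i)+2L\varpi v|X_i|^2+5Lt^{-4}.
\]
Finally, \eqref{eq:root} gives
$\hat D(X_i)\le\sum_j\Pb_{ij}\big(2D_j(X_j)+L|X_i-X_j|^2\big)$. We take
expectations and average over $i$. Since the columns of $\Pb$ sum to one, the
lemma follows. \hfill$\square$

\section{A Lyapunov Inequality}\label{app:lyap}

We work in the Hilbert space of random states with inner product
$\langle X,X'\rangle=\frac1n\sum_i\Ex X_i^\top X_i'$ and norm $\|\cdot\|$, and we
write $\|X\|_\Lb^2=\langle X,\Lb X\rangle$. The functional
$D(X)=\frac1n\sum_i\Ex D_i(X_i)$ is nonnegative and convex. Its gradient
$(\nabla D_i(X_i))_i$ is $L$-Lipschitz. Because the $g_i$ are independent and
centered,
\begin{equation}\label{eq:white}
\|\varphi(\Lb)g\|^2=\Ex|g_1|^2\int\varphi^2\,d\sigma .
\end{equation}

\medskip\noindent\emph{Correctors.} Define
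\[
U(t)=-\beta(\Lb+\beta\Ib)^{-1}g,\qquad
B(t)=-\beta(\Lb+t^{-2}\Ib)^{-1}U,\qquad Y=X-U,
\]
\[
\Phi_t(Y)=\tfrac12\|Y+B\|_\Lb^2+\beta D(Y+U),\qquad
\Lambda(t)^2=t^2\|B\|_\Lb^2+\|B\|^2+t^2\beta\|U\|^2 .
\]
Since $\Lb U+\beta g=-\beta U=\Lb B+t^{-2}B$, the force in \eqref{eq:flow} and
\eqref{eq:alg} is
\begin{equation}\label{eq:force}
\Lb X+\beta\big(g+\nabla D(X)\big)=\nabla\Phi_t(Y)+t^{-2}B .
\end{equation}
We have $U=-\phi_t(\Lb)g$ and $B=\psi_t(\Lb)g$, where
\[
\phi_t(\lambda)=\frac1{1+\lambda t^p/c},\qquad
\psi_t(\lambda)=\frac{\beta\,\phi_t(\lambda)}{\lambda+t^{-2}} .
\]
Uniformly in $\lambda\ge0$, these functions satisfy
$t|\partial_t\phi_t|+t^2|\partial_t^2\phi_t|\le C\phi_t$ and
$t|\partial_t\psi_t|\le C\psi_t$. In particular, $\Lambda$ changes by a bounded
factor when $t$ does. Since $t^2\beta\ge c$, we get
\begin{equation}\label{eq:small}
\|U\|+t\|\dot U\|+t^2\|\ddot U\|\le C\Lambda,\qquad
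t^2\big(\|\dot B\|_\Lb+\sqrt\beta\,\|\dot U\|\big)\le C\Lambda,\qquad
t^2\Phi_t(0)\le C\Lambda^2 .
\end{equation}
By \eqref{eq:root}, \eqref{eq:small} and the monotonicity of $\beta$, for every
$Y$ and $t-1\le s\le t$,
\begin{equation}\label{eq:drift}
\sqrt{\Phi_t(Y)}\le\sqrt{\Phi_s(Y)}+C(t-s)\,t^{-2}\Lambda(t).
\end{equation}

\medskip\noindent\emph{The Lyapunov function.}
Write $r=a+b+1$ with $a>0$ and $b\ge0$. Set $Z=Y+\frac ta\dot Y$ for the flow, and
$Z(k)=Y(k-1)+\frac ka(Y(k)-Y(k-1))$ for the algorithm. In both cases $Y(t)$ is a
weighted average of $Y(t_0)$ and the values of $Z$ up to time $t$, so
\begin{equation}\label{eq:average}
\|Y(t)\|\le\max\Big\{\|Y(t_0)\|,\ \max_{t_0\le s\le t}\|Z(s)\|\Big\}.
\end{equation}
Let
\[
V(t)=t^2\Phi_t(Y)+\tfrac{a^2}2\|Z\|^2 .
\]
We write $\delta V(t)=t\dot V(t)$ for the flow, and
$\delta V(t)=(t+1)(V(t+1)-V(t))$ for the algorithm.

\begin{lemma}\label{lem:lyap}
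If $a\ge2$, then for $t\ge t_0$,
\[
\delta V\le-(a-2)\,t^2\Phi_t(Y)-\tfrac{a^2b}2\|Z\|^2+2a^2b\|Y\|^2
+C\big(\Lambda\sqrt V+\Lambda^2\big).
\]
\end{lemma}

\noindent\emph{Proof for the flow.} By \eqref{eq:force},
$\ddot Y+\frac rt\dot Y+\nabla\Phi_t(Y)=e$ with
$e=-t^{-2}B-\ddot U-\frac rt\dot U$, and $t^2\|e\|\le C\Lambda$. Thus
\[
t\dot Y=a(Z-Y),\qquad at\dot Z=-ab(Z-Y)-t^2\nabla\Phi_t(Y)+t^2e .
\]
It follows that
\begin{equation}\label{eq:vdot}
t\dot V=2t^2\Phi_t+t^3\partial_t\Phi_t-at^2\langle\nabla\Phi_t,Y\rangle
-a^2b\langle Z,Z-Y\rangle+at^2\langle Z,e\rangle .
\end{equation}
By \eqref{eq:drift}, $t^3\partial_t\Phi_t\le C\Lambda\sqrt V$. Convexity gives
$\langle\nabla\Phi_t(Y),Y\rangle\ge\Phi_t(Y)-\Phi_t(0)$. Finally,
$2\langle Z,Z-Y\rangle\ge\|Z\|^2-\|Y\|^2$. Together with \eqref{eq:small}, these
prove the claim.

\medskip\noindent\emph{Proof for the algorithm.} Let $k=t+1$, and write the time
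as a subscript. Put
\[
\hat Y=Y_{k-1}+\hat\alpha_k(Y_{k-1}-Y_{k-2}),\qquad
Y^\circ=\hat Y-\nabla\Phi_k(\hat Y).
\]
The point $\hat Y+U_k$ differs from $\hat X(k)$ by
$(U_k-2U_{k-1}+U_{k-2})+\frac rk(U_{k-1}-U_{k-2})$, whose norm is at most
$C\Lambda/k^2$. The map $\hat X(k)\mapsto X(k)$ is nonexpansive, being a gradient
step for a convex functional with a $1$-Lipschitz gradient. By \eqref{eq:force},
it sends $\hat Y+U_k$ to $Y^\circ+U_k-k^{-2}B_k$. Hence
\begin{equation}\label{eq:steperr}
\|Y_k-Y^\circ\|\le C\Lambda/k^2 .
\end{equation}

Let $w=(1-a/k)Y_{k-1}$. Direct substitution gives
\[
\tfrac ka(Y_k-w)=Z_k,\qquad
\tfrac ka(\hat Y-w)=(1-\chi)Z_{k-1}+\chi Y_{k-1},\qquad
\chi=\frac b{k-1-a}.
\]
Since $k>2r$, we have $b/k\le\chi\le2b/k\le1$. Set
$V^\circ=k^2\Phi_k(Y^\circ)+\frac{k^2}2\|Y^\circ-w\|^2$. Apply
\eqref{eq:descent}, the convexity of $\Phi_k$ and of $\|\cdot\|^2$, and the
inequality $k(k-a)\le(1-\frac{a-2}k)(k-1)^2$. We obtain
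\[
V^\circ\le\Big(1-\frac{a-2}k\Big)(k-1)^2\Phi_k(Y_{k-1})
+\frac{a^2}2\Big(1-\frac bk\Big)\|Z_{k-1}\|^2
+\frac{a^2b}k\|Y_{k-1}\|^2+\frac{C\Lambda^2}k .
\]
By \eqref{eq:drift}, replacing $\Phi_k$ by $\Phi_{k-1}$ on the right costs at most
$C(\Lambda\sqrt{V_{k-1}}+\Lambda^2)/k$. By \eqref{eq:root} and
\eqref{eq:steperr}, $\sqrt{V_k}\le\sqrt{V^\circ}+C\Lambda/k$. Therefore
\[
k(V_k-V^\circ)\le C\Lambda\big(\sqrt{V_{k-1}}+\sqrt b\,\|Y_{k-1}\|+\Lambda\big)
\le a^2b\|Y_{k-1}\|^2+C\big(\Lambda\sqrt{V_{k-1}}+\Lambda^2\big).
\]
Adding these estimates proves the lemma. \hfill$\square$

\medskip\noindent\emph{Spectral estimates.}
From \eqref{eq:white} and $t^{-2}\le\beta/c$ we get
\begin{equation}\label{eq:Lambda}
\Lambda^2\le Ct^2\beta^3\int\frac{d\sigma(\lambda)}{(\lambda+\beta)(\lambda+t^{-2})}.
\end{equation}
For $t\le T$ and a nonincreasing $\varphi\ge0$, Assumption~\ref{as:graph} gives
\begin{equation}\label{eq:dyadic}
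\int\varphi\,d\sigma_i\le Kt^{-\nu}\varphi(0)+C\sum_\ell\ell^{\nu/2}\varphi(\ell),
\end{equation}
where $\ell$ runs over the $\mathcal O(\ln t)$ numbers $2^jt^{-2}\le1$ with
$j\ge0$.

We apply Lemma~\ref{lem:compare} with $\Pb=L\beta(\Lb+L\beta\Ib)^{-1}$. This
matrix is symmetric and stochastic, because it is an average of the matrices
$e^{-s\Lb}$. By \eqref{eq:dyadic}, $\varpi\le C\beta^{\bar\nu/2}\ln t$. Moreover,
$0\preceq\Ib-\Pb\preceq\Ib$ and $\Ib-\Pb\preceq\Lb/(L\beta)$. Writing
$X=(Y+B)-B+U$, we find
\[
\frac1n\sum_{i,j}\Pb_{ij}\Ex|X_i-X_j|^2=2\langle X,(\Ib-\Pb)X\rangle
\le\frac6{L\beta}\big(\|Y+B\|_\Lb^2+\|B\|_\Lb^2\big)+6\|U\|^2 .
\]
Consequently, for $t_0\le t\le T$,
\begin{equation}\label{eq:risk}
\Er(t)\le\frac{96\,t^2\Phi_t(Y)+C\Lambda^2}{t^2\beta}
+C\beta^{\bar\nu/2}(\ln t)^2\|X\|^2+Ct^{-4}.
\end{equation}

\section{Proof of Theorem \ref{thm:sc}}\label{app:sc}

For $p=2$, estimates \eqref{eq:Lambda} and \eqref{eq:dyadic} give
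\[
\Lambda^2\le C\int(1+t^2\lambda)^{-2}d\sigma
\le Ct^{-\nu}+Ct^{-4}\sum_\ell\ell^{\nu/2-2}\le C\omega_\nu(t).
\]
Strong convexity of $\bar f$ gives $\|X\|^2\le2\Er/\mu$. Hence there is a
constant $t_1$ such that the middle term of \eqref{eq:risk} is at most $\Er/2$ for
$t\ge t_1$. For $t\le t_1$, both $\Er$ and $V$ are bounded by constants, because
the dynamics are Lipschitz in $\|\cdot\|$ uniformly in the graph.

Let $t_1\le t\le T$. Then \eqref{eq:risk} and $\|Y\|^2\le2\|X\|^2+2\|U\|^2$ yield
\begin{equation}\label{eq:coercive}
\Er\le\frac{192}c\,t^2\Phi_t(Y)+C\omega_\nu,\qquad
\|Y\|^2\le\frac{768}{c\mu}\,t^2\Phi_t(Y)+C\omega_\nu .
\end{equation}
Take $a=9$ and $b=6$, so that $r=16$. If $c\mu\ge10^6$, then
$2a^2b\|Y\|^2\le t^2\Phi_t(Y)+C\omega_\nu$. Lemma~\ref{lem:lyap} now gives
\[
\delta V\le-6V+C\Lambda\sqrt V+C\omega_\nu\le-5V+C\omega_\nu .
\]
So $t^5V(t)$ grows by at most $Ct^4\omega_\nu(t)$ per unit time. In discrete time
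this uses $1-\frac5{t+1}\le(\frac t{t+1})^5$. Since $t^4\omega_\nu(t)$ is
nondecreasing, we conclude that $V(t)\le C\omega_\nu(t)$. The first inequality in
\eqref{eq:coercive} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:cvx}}\label{app:cvx}

Apply \eqref{eq:dyadic} to \eqref{eq:Lambda}. The summand is at most
$\ell^{\nu/2-1}/\max\{\ell,\beta\}$, which is a power of $\ell$ on each side of
$\beta$. It is therefore at most $t^{2-\nu}/\beta+\beta^{\nu/2-2}+1$. With
$\beta=ct^{\gamma-2}$, this gives
\[
\Lambda^2\le C(\ln t)\Big(t^{2\gamma-\nu}+t^{(\gamma(\nu+2)-2\nu)/2}+t^{3\gamma-4}\Big).
\]
The three exponents are negative if $\gamma<\gamma_\nu$, and nonpositive if
$\gamma=\gamma_\nu$.

Take $b=0$ and $a=r-1$. If $r\ge3$, Lemma~\ref{lem:lyap} gives
\begin{equation}\label{eq:cvxV}
\delta V\le C\big(\Lambda\sqrt V+\Lambda^2\big).
\end{equation}
For the flow, \eqref{eq:cvxV} also holds when $r\ge\max\{2,3-p\}$. To see this,
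write $\Phi_t=Q+\beta D$ with $Q=\frac12\|Y+B\|_\Lb^2$ and $D=D(X)$. Then
\begin{align*}
\langle\nabla\Phi_t,Y\rangle&\ge2Q-\langle Y+B,\Lb B\rangle+\beta D-\beta D(U),\\
t\,\partial_t\Phi_t&=\langle Y+B,t\Lb\dot B\rangle-p\beta D
+\beta\langle\nabla D,t\dot U\rangle .
\end{align*}
Substitute these in \eqref{eq:vdot}, and use \eqref{eq:small} and
$\|\nabla D\|^2\le2LD$. The result is \eqref{eq:cvxV} with the additional terms
$(2-2a)t^2Q+(2-p-a)t^2\beta D$, both of which are nonpositive.

Let $V^*(t)=\max_{t_0\le s\le t}V(s)$. Integrating or summing \eqref{eq:cvxV}
gives
\[
V^*(t)\le C+C\sqrt{V^*(t)}\int_{t_0}^t\Lambda\,\frac{ds}s
+C\int_{t_0}^t\Lambda^2\,\frac{ds}s .
\]
Hence $V^*\le C$ if $\gamma<\gamma_\nu$, and $V^*\le C\ln^3t$ if
$\gamma=\gamma_\nu$. By \eqref{eq:average} and \eqref{eq:small}, the same bounds
hold for $\|X\|^2$.

Finally, $t^2\beta=ct^\gamma$, and $(2-\gamma)\bar\nu/2\ge\gamma$ with strict
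inequality when $\gamma<\gamma_\nu$. Substitution in \eqref{eq:risk} proves the
theorem. \hfill$\square$

\section{Proof of Lemma \ref{lem:cone}}\label{app:cone}

Let $f_j(x)=\frac h2(x-\varsigma s)^2-\xi_jx$, where $\varsigma=\pm1$ is a uniform
random sign, the $\xi_j$ are independent standard Gaussian variables, and
$hs=N^{-1/2}$. The output of an agent depends on the data only through at most
$N$ of the variables $\xi_j+\varsigma N^{-1/2}$. The best test for $\varsigma$ is
the sign of their sum, and it errs with probability at least
$\Pr(\xi_1>1)>1/8$. An output that does not have the sign $\varsigma$ has error at
least $hs^2/2$. Averaging over the agents, one of the two signs gives
$\Er\ge hs^2/16$. Take $(h,s)=(1,N^{-1/2})$ and $(h,s)=(N^{-1/2},1)$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix, constants may also depend on the chosen coefficients.

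\medskip\noindent\emph{Step 1: reduction to scalar equations.}
For \eqref{eq:test}, the flow is linear and
$X(t)=hu(t,0)\mathbf 1+u(t,\Lb)\xi$. Here $u=u(t,\lambda)$ starts at rest from
zero and solves $\ddot u+\alpha\dot u=\beta(1-hu)-\lambda u$. The same
representation holds for \eqref{eq:alg}, with the corresponding recursion. Let
$\rho_h(t)=1-hu(t,0)$. Since $u$ is continuous in $\lambda$,
\begin{equation}\label{eq:limit}
\Er_h(t)=\frac h2\Big(\rho_h(t)^2+\int u(t,\lambda)^2\,d\sigma_\infty(\lambda)\Big).
\end{equation}
For $t\ge s_0\ge t_0$, variation of constants gives
\begin{equation}\label{eq:voc}
u(t)=u(s_0)+W_0(t,s_0)\,u'(s_0)
+\int_{s_0}^tW(t,s)\big[\beta(s)(1-h\hat u(s))-\lambda\hat u(s)\big]\,ds .
\end{equation}
For the flow, $u'=\dot u$, $\hat u=u$, and
$W_0(t,s)=W(t,s)=\int_s^t\exp(-\int_s^l\alpha)\,dl$. For the algorithm, an
integral over $[s_0,t]$ stands for the sum over $s_0<s\le t$, and
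\[
u'(s)=u(s)-u(s-1),\quad
\hat u(s)=u(s-1)+\hat\alpha_su'(s-1),\quad
W(t,s)=\sum_{l=s}^t\prod_{m=s+1}^l\hat\alpha_m,\quad W_0=W-1 .
\]
In both cases $0\le W_0(t,s)\le W(t,s)\le t$. Also, $W(\cdot,s)$ accumulates
nonnegative nonincreasing terms, so
\begin{equation}\label{eq:concave}
W(t,s)\le W(t',s)\le\frac{t'}{t-s}\,W(t,s),\qquad s<t\le t' .
\end{equation}
With $t_j=2^jt_0$, define
\[
A(t)=\int_{t_0}^tW(t,s)\beta(s)\,ds,\qquad
\Gamma_j=\int_{t_j}^{2t_j}W(4t_j,s)\beta(s)\,ds,\qquad
\Omega(\ell)=\int\Big(1+\frac\lambda\ell\Big)^{-2}d\sigma_\infty .
\]
Integration by parts and \eqref{eq:lowerdim} give, for $0<\ell\le1/4$,
\begin{equation}\label{eq:Omega}
\Omega(\ell)\ge\frac2{K\ell}\int_0^1\Big(1+\frac\lambda\ell\Big)^{-3}
\lambda^{\nu/2}\,d\lambda\ge C^{-1}\omega_\nu(\ell^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: a small error forces a small gradient coefficient.}
Let $h=1$, $t=t_j$ with $j\ge3$, and $\ell\ge t^{-2}$. Define $\eta\ge0$ by
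$\eta^2=\max_{t/4\le s\le4t}2\Er_1(s)/\Omega(\ell)$. We claim that
\begin{equation}\label{eq:gain}
\eta\le\tfrac16\quad\Longrightarrow\quad\Gamma_j\le132\,t_j^2\,\ell\,\eta .
\end{equation}
Let $\pi$ be the probability measure
$\Omega(\ell)^{-1}(1+\lambda/\ell)^{-2}d\sigma_\infty$. By the Cauchy--Schwarz
inequality and \eqref{eq:limit}, for $t/2\le s\le4t$,
\[
\int(1+\lambda/\ell)\,|u(s,\lambda)|\,d\pi\le\eta,\qquad
\int(1+\lambda/\ell)\,|\hat u(s,\lambda)|\,d\pi\le3\eta .
\]
The function $m(s)=\int u(s,\lambda)\,d\pi$ satisfies $m(t)-m(t/2)\ge-2\eta$.
Hence $m'(s_0)\ge-4\eta/t$ for some $s_0\in[t/2,t]$. Apply \eqref{eq:voc} from
$s_0$ to $4t$ and integrate against $\pi$. This gives
\[
\eta\ge m(4t)\ge-\eta-16\eta+(1-3\eta)\Gamma_j-48\,t^2\ell\eta ,
\]
which proves \eqref{eq:gain}.

\medskip\noindent\emph{Step 3: proof of {\rm(i)}.}
Suppose that $\sup_{1/2\le h\le1}\Er_h(t)=o(\omega_\nu(t))$. Taking
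$\ell=t_j^{-2}$ in \eqref{eq:Omega} and \eqref{eq:gain}, we get $\Gamma_j\to0$.

The function $\rho_h(t)$ is entire in $h$, and $\rho_0(t)=1$. By \eqref{eq:voc},
\[
\rho_h(t)=1-h\int_{t_0}^tW(t,s)\beta(s)\hat\rho_h(s)\,ds,\qquad
\hat\rho_h(s)=1-h\hat u(s,0).
\]
Fix $H>0$. Let $M_j$ be $4^{-j}$ times the maximum of $|\rho_h(s)|$ over
$s\le2t_j$ and complex $|h|\le H$. For $s\le2t_j$ we have
$|\hat\rho_h(s)|\le3\cdot4^jM_j$. By \eqref{eq:concave},
\[
M_J\le1+6H\sum_{j\le J}2^{j-J}\,\Gamma_jM_j .
\]
We have $6H\Gamma_j\le1/4$ for all but finitely many $j$. Thus
$M_J\le C_H+\frac12\max_{j\le J}M_j$ for every $J$, and the $M_j$ are bounded. In
other words,
\[
|\rho_h(t)|\le C_H\,t^2\qquad(|h|\le H),
\]
where the exponent does not depend on $H$. On the other hand, \eqref{eq:limit}
gives $|\rho_h(t)|\le t^{-\theta}$ for $h\in[1/2,1]$ and large $t$, with
$\theta=\min\{\nu,3\}/2$.

Substitute $h=\frac34+\frac18(z+z^{-1})$. The circle $|z|=1$ is mapped onto
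$[1/2,1]$, and $z_0=-3-2\sqrt2$ is mapped to $0$. Choose $q>1+2/\theta$, and then
$H$ such that $|h|\le H$ on $|z|=|z_0|^q$. Hadamard's three-circle theorem gives
\[
1=|\rho_0(t)|\le t^{-\theta(1-1/q)}\,(C_Ht^2)^{1/q}.
\]
The right side tends to zero, which is a contradiction.

\medskip\noindent\emph{Step 4: proof of {\rm(ii)}.}
Fix $t$ and write $A=A(t)$. Let $h=1/(24\max\{A,1\})$,
$0\le\lambda\le1/(24t^2)$, and $M=\max_{s\le t}|u(s,\lambda)|$. Since $A(\cdot)$
is nondecreasing, \eqref{eq:voc} gives
\[
|u(s,\lambda)-A(s)|\le3M(hA+\lambda t^2)\le M/4,\qquad s\le t .
\]
Hence $M\le4A/3$, $u(t,\lambda)\ge2A/3$ and $\rho_h(t)\ge1/2$. By
\eqref{eq:limit} and \eqref{eq:lowerdim},
\begin{equation}\label{eq:tradeoff}
\sup_{0<h\le1}\Er_h(t)\ge\frac{1+A(t)^2\,t^{-\nu}}{C\max\{A(t),1\}} .
\end{equation}
The right side is at least $t^{-\nu/2}/C$, which proves (ii) for $\nu\le2$.

Now let $\nu>2$, so that $\gamma:=\gamma_\nu=2\bar\nu/(\bar\nu+2)>1$. Suppose that
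$\sup_h\Er_h(t)=o(t^{-\gamma})$. For $\ell=t_j^{\gamma-2}$ and large $j$,
\eqref{eq:Omega} gives $\Omega(\ell)\ge\ell^{\bar\nu/2}/C=t_j^{-\gamma}/C$. So
\eqref{eq:gain} yields $\Gamma_j=o(t_j^\gamma)$. By \eqref{eq:concave} and
$\gamma>1$,
\[
A(t_J)\le\sum_{j<J}\int_{t_j}^{2t_j}W(2t_J,s)\beta(s)\,ds
\le\sum_{j<J}\frac{t_J}{t_j}\,\Gamma_j=o(t_J^\gamma).
\]
Then \eqref{eq:tradeoff} gives $t_J^\gamma\sup_h\Er_h(t_J)\to\infty$, a
contradiction.

\medskip\noindent\emph{Step 5: DGD.}
If $\hat\alpha_k=0$, then $W=1$ and $W_0=0$. Step 2 now gives
$\Gamma_j\le Ct_j\ell\eta$ for $\ell\ge1/t_j$. Step 3 with $\ell=1/t_j$ proves (i)
with $\omega_\nu(\sqrt t)$. In Step 4 we may take $\lambda\le1/(24t)$, which
replaces $t^{-\nu}$ by $t^{-\nu/2}$ in \eqref{eq:tradeoff} and settles the case
$\nu\le2$. For $\nu>2$, suppose that the error is $o(t^{-\gamma/2})$ and take
$\ell=t_j^{\gamma/2-1}$. Then $\Gamma_j=o(t_j^{\gamma/2})$, and so
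$A(t_J)=\sum_{j<J}\Gamma_j=o(t_J^{\gamma/2})$. This contradicts
\eqref{eq:tradeoff}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed Subgradient Methods for
Multi-agent Optimization,'' {\em IEEE Transactions on Automatic Control},
vol. 54, no. 1, pp. 48--61, 2009.

\bibitem{JXM} D. Jakoveti\'c, J. Xavier and J. M. F. Moura, ``Fast Distributed
Gradient Methods,'' {\em IEEE Transactions on Automatic Control}, vol. 59, no. 5,
pp. 1131--1146, 2014.

\bibitem{RWS} Z. Ren, L. Wang and G. Shi, ``Distributed Nesterov Flows for
Multi-agent Optimization,'' arXiv:2604.17311, 2026.

\bibitem{SBB} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e,
``Optimal Algorithms for Smooth and Strongly Convex Distributed Optimization in
Networks,'' in {\em International Conference on Machine Learning}, 2017.

\bibitem{KSR} D. Kovalev, A. Salim and P. Richt\'arik, ``Optimal and Practical
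Algorithms for Smooth and Strongly Convex Decentralized Optimization,'' in
{\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{BBG} R. Berthier, F. Bach and P. Gaillard, ``Accelerated Gossip in
Networks of Given Dimension Using Jacobi Polynomial Iterations,'' {\em SIAM
Journal on Mathematics of Data Science}, vol. 2, no. 1, pp. 24--47, 2020.

\bibitem{BL} R. Berthier and M. B. Li, ``Acceleration of Gossip Algorithms
through the Euler--Poisson--Darboux Equation,'' {\em IMA Journal of Applied
Mathematics}, vol. 87, 2022.

\bibitem{VHJ} T. Vogels, H. Hendrikx and M. Jaggi, ``Beyond Spectral Gap: The
Role of the Topology in Decentralized Learning,'' in {\em Advances in Neural
Information Processing Systems}, 2022.

\bibitem{TKS} Y. Takezawa, A. Koloskova and S. U. Stich, ``Improved Convergence
Analysis of Topology Dependence in Decentralized SGD,'' arXiv:2606.09154, 2026.

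\bibitem{RR} D. Richards and P. Rebeschini, ``Optimal Statistical Rates for
Decentralised Non-Parametric Regression with Linear Speed-Up,'' in {\em Advances
in Neural Information Processing Systems}, 2019.

\bibitem{IM} Y. Imry and S.-K. Ma, ``Random-Field Instability of the Ordered
State of Continuous Symmetry,'' {\em Physical Review Letters}, vol. 35,
pp. 1399--1401, 1975.

\bibitem{DHP} P. Dario, M. Harel and R. Peled, ``Random-field Random Surfaces,''
{\em Probability Theory and Related Fields}, vol. 186, 2023.

\bibitem{SBC} W. Su, S. Boyd and E. J. Cand\`es, ``A Differential Equation for
Modeling Nesterov's Accelerated Gradient Method: Theory and Insights,''
{\em Journal of Machine Learning Research}, vol. 17, pp. 1--43, 2016.

\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet and P. Redont, ``Fast
Convergence of Inertial Dynamics and Algorithms with Asymptotic Vanishing
Viscosity,'' {\em Mathematical Programming}, vol. 168, pp. 123--175, 2018.

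\bibitem{PV} G. C. Papanicolaou and S. R. S. Varadhan, ``Boundary Value Problems
with Rapidly Oscillating Random Coefficients,'' in {\em Random Fields},
North-Holland, pp. 835--873, 1981.

\end{thebibliography}
\end{document}
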